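# Sharp Regret Bounds for Linear Contextual Partial Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual partial monitoring (PM), an agent sees a $d$-dimensional context, plays an action, and receives a signal that need not reveal its loss. For linear outcome models, Heuillet, Ahmad and Durand give regret bounds of order $Nd\sqrt T\log T$ on easy games with $N$ actions and $\sqrt d\,T^{2/3}\log^{1/3}T$ on hard games. We introduce a strategy with regret $\tilde O(Wr^{3/4}\sqrt{dT})$ on easy games and $\tilde O(W^{2/3}r^{1/2}d^{1/3}T^{2/3})$ on hard games. Here $r<N$ is the rank of the loss differences and $W$ bounds the observer vectors. These bounds also improve, by polynomial factors in $r$, on recent reductions to online regression. They only require the loss differences to be linear in the context. For adaptively chosen contexts and $d\gtrsim\sqrt r$, we prove that all the exponents are optimal. The same strategy adapts to an unknown margin, at rates that are optimal up to logarithms on every hard game.

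## 1 Introduction

Partial monitoring describes sequential decisions in which losses and observations are given by two different matrices. Apart from trivial and intractable cases, a finite game is either *easy*, with regret $\tilde\Theta(\sqrt T)$, or *hard*, with regret $\Theta(T^{2/3})$ (Bartók et al., 2011). Apple Tasting and bandits are easy, while Label Efficient prediction is hard.

Bartók and Szepesvári (2012) let the outcome distribution depend on a context and treated easy games. Heuillet et al. (2024) introduced `RandCBPside*`, which randomizes confidence bounds and covers both classes. Their contextual theorem states the bounds
$$C_1N+C_2Nd\sqrt T\log T\quad\text{(easy)},\qquad C_3N+C_4\sqrt d\,T^{2/3}\log^{1/3}T\quad\text{(hard)},$$
with game-dependent constants. They leave tighter upper bounds and contextual lower bounds open.

Information-directed sampling also covers both classes (Kirschner et al., 2020, 2023). The best general guarantees we know come from reductions to online regression (Foster et al., 2021), made efficient for PM by Balagopalan et al. (2026). These depend on the product of an exploration constant of the game and the complexity of the outcome model. For linear *bandits* with $K\le d$ adaptively chosen arms, Jin (2026) showed that such a product is not optimal: the minimax regret is $\tilde\Theta(K^{1/4}\sqrt{dT})$. This leads to our question: ***how does the optimal regret of linear contextual PM depend on the game and on the dimension?***

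**Contributions.**

1. We introduce `RandProbe`, whose worst-case regret improves on the PM bounds above (Theorem 3.1). The number of outcomes does not enter the bound, and $N$ enters only through $r$, $W$ and a logarithm.
2. We weaken the linear model. Apart from its loss differences, the outcome distribution may be adversarial.
3. We show that `RandProbe` adapts to an unknown margin. Its regret passes through a $T^{1/3}$ regime before becoming polylogarithmic.
4. We prove lower bounds that match the worst-case and $T^{1/3}$ regimes in all parameters, and the last regime within a factor $r$, up to logarithms (Theorem 4.1).

The table compares worst-case bounds on the games of Theorem 4.1(a), with $W=1$ and $N\asymp r$, omitting logarithms. In the second row we charge the regression only for the $Nd$ relevant parameters.

| | Easy | Hard |
|---|---|---|
| `RandCBPside*` | $Nd\sqrt T$ | $C_4\sqrt d\,T^{2/3}$ |
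| Online regression | $N\sqrt{dT}$ | $N^{2/3}d^{1/3}T^{2/3}$ |
| This paper (upper and lower bounds) | $N^{3/4}\sqrt{dT}$ | $N^{1/2}d^{1/3}T^{2/3}$ |

## 2 Preliminaries on Partial Monitoring

### 2.1 Finite contextual games

A game consists of known matrices $\mathbf L\in[0,1]^{N\times M}$ and $\mathbf H\in\Sigma^{N\times M}$. We write $L_a$ for row $a$ of $\mathbf L$ and $\Delta_M$ for the probability simplex.

In round $t$, the environment chooses a context $x_t\in\mathbb R^d$ with $0<\|x_t\|_2\le E$, and a distribution $p_t\in\Delta_M$. Both may depend on the whole past. The agent sees $x_t$ and plays $I_t$. An outcome $J_t\sim p_t$ is drawn independently, and the agent observes only $\mathbf H[I_t,J_t]$. The gaps and the regret are
$$\delta_a(p)=L_ap-\min_bL_bp,\qquad R_T=\sum_{t=1}^T\delta_{I_t}(p_t).$$

### 2.2 Structure of the games

The *cell* of action $a$ is $\mathcal C_a=\{p\in\Delta_M:\delta_a(p)=0\}$. An action is *Pareto-optimal* if its cell has dimension $M-1$. Let $\mathcal P$ contain one Pareto-optimal action per distinct loss row. Their cells cover $\Delta_M$, and we assume $|\mathcal P|\ge2$.

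Actions $i,j\in\mathcal P$ are *neighbors* if $\dim(\mathcal C_i\cap\mathcal C_j)=M-2$. In that case, let $N^+_{ij}=\{a:\mathcal C_i\cap\mathcal C_j\subseteq\mathcal C_a\}$. The *signal matrix* $S_a$ has entries $S_a[y,o]=\mathbb 1\{\mathbf H[a,o]=y\}$.

**Definition 2.1 (Observer).** An *observer* of $(i,j)$ supported on a set $V$ of actions is a family $(v_a)_{a\in V}$ with $(L_j-L_i)^\top=\sum_{a\in V}S_a^\top v_a$. Its norm is $\|v\|=\sum_a\|v_a\|_\infty$.

**Easy and hard games.** A game is *easy* if every neighbor pair has an observer supported on $N^+_{ij}$. It is *hard* if it is not easy but every neighbor pair has an observer. We set $\kappa=1$ for easy games and $\kappa=2$ for hard games.

Let $\mathcal A$ be the set of actions whose loss rows are convex combinations of the rows of $\mathcal P$.

**Definition 2.2 (Rank and observer norm).** The *rank* $r$ is the dimension of the span of $\{L_j-L_i:i,j\in\mathcal P\}$. The *observer norm* is the least $W\ge1$ with the following property.

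- In a hard game, every pair in $\mathcal P$ has an observer of norm at most $W$.
- In an easy game, for all $i,j\in\mathcal P$ and $p\in\mathcal C_i$, the pair $(i,j)$ has such an observer supported on $\{a\in\mathcal A:\delta_a(p)\le\delta_j(p)\}$.

Lemma B.1 shows that $W$ is finite. It plays the role of the products $g_kW_k$ of path lengths and observer sizes in the constants of Heuillet et al.

### 2.3 Linear environments

Heuillet et al. consider *linear* environments, in which $p_t=\theta x_t$ for an unknown $\theta\in\mathbb R^{M\times d}$. Our upper bounds need less.

**Definition 2.3 (Loss-linear environment).** An environment is *loss-linear* if, for some fixed $\theta$,
$$(L_j-L_i)p_t=(L_j-L_i)\theta x_t\qquad\text{for all }t\text{ and all }i,j\in\mathcal P.$$

In both settings we scale the contexts so that $\|(L_j-L_i)\theta\|_2\le1$ for $i,j\in\mathcal P$. An environment has *margin* $\gamma\in[0,1]$ if, in every round, at most one action of $\mathcal P$ has gap smaller than $\gamma$. Every environment has margin $0$.

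**Other relevant settings.** The fourth-root effect of adaptive contexts is due to Jin (2026). For bandit feedback, his theorem with $N$ arms in dimension $Nd$ already gives $\tilde O(N^{3/4}\sqrt{dT})$. It does not address general feedback or hard games, and his lower bound allows arbitrary arm features instead of one shared context. Loss-linearity is analogous to the semiparametric bandit model of Krishnamurthy et al. (2018). Margin-dependent upper bounds that are quadratic in the dimension are classical for bandits (Abbasi-Yadkori et al., 2011) and selective sampling (Dekel et al., 2012).

## 3 Towards an optimal randomized strategy

Unless stated otherwise, $c$ and $C$ denote positive universal constants. Set
$$\Lambda=\log\big(3NT(1+E^2)\big),\quad D=rd\Lambda,\quad \beta=3\sqrt D,\quad s=\frac{W^2D}{T},\quad m=\min\{r,\sqrt r\Lambda\}.$$

### 3.1 The `RandProbe` strategy

**Probes.** To *probe* $(i,j)$ with an observer $v$ of norm at most $W$, play action $a$ with probability $\|v_a\|_\infty/\|v\|$. On seeing the symbol $y$, record $Y=\|v\|\,v_a(y)/\|v_a\|_\infty$. Then $|Y|\le W$, and $Y$ has mean $(L_j-L_i)p_t$.

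**Confidence bounds.** Among the differences $L_j-L_i$, choose a basis $b_1,\dots,b_r$ of maximal volume. By Cramer's rule, each difference has coordinates $\varphi_{ij}\in[-1,1]^r$ in this basis. Stack $b_1\theta,\dots,b_r\theta$ into $\vartheta^\star\in\mathbb R^{rd}$, and put $f_{ij}=\varphi_{ij}\otimes x_t$. Then
$$(L_j-L_i)p_t=f_{ij}^\top\vartheta^\star,\qquad\|\vartheta^\star\|_2^2\le r.$$
With sums running over the probes $(f,Y)$ made before round $t$, define
$$G_t=I+W^{-2}\sum ff^\top,\qquad\hat\vartheta_t=W^{-2}G_t^{-1}\sum fY,\qquad w_{ij}=\|f_{ij}\|_{G_t^{-1}}.$$
The set of plausible outcome distributions is
$$\mathcal K_t=\{p\in\Delta_M:|(L_j-L_i)p-f_{ij}^\top\hat\vartheta_t|\le\beta w_{ij}\text{ for all }i,j\in\mathcal P\}.$$
If this set is empty, we replace it by $\Delta_M$.

**Randomization procedure.** For a gap $g\in[0,1]$, with the conventions $1/0=\infty$ and $0^0=1$, let
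$$\lambda(g)=\min\left\{\frac{(sm)^{1/(1+\kappa)}}{s},\ \Big(\frac{r\Lambda^2}{s\,g^{2\kappa-1}}\Big)^{1/3},\ \frac{4\beta^2}{g^\kappa}\right\},\qquad\phi(g)=\frac{g^{2-\kappa}}{\lambda(g)}.\tag{1}$$
An action with estimated gap $g$ and width $w$ remains a candidate if $\phi(g)\le w^2+sZ$, where $\mathbb P(Z\ge z)=\min\{1,1/z\}$. This happens with probability
$$u(g,w)=\min\Big\{1,\frac{s}{(\phi(g)-w^2)_+}\Big\}.$$
With $Z=0$ and only the last term of $\lambda$, the test is the usual one, $g\le2\beta w$.

Randomizing the test follows Vaswani et al. (2020) and Heuillet et al. The heavy tail produces a form of inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020).

**Exploration.** We use the theorem of Kiefer and Wolfowitz (1960). For finitely many vectors $y_j$ spanning at most $r$ dimensions, it gives a distribution $\nu^\circ$, called an *optimal design*, such that
$$\langle y_j,\zeta\rangle^2\le r\sum_k\nu_k^\circ\langle y_k,\zeta\rangle^2\qquad\text{for all }j\text{ and }\zeta.$$
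We apply it to reweighted vectors, as in Zhu et al. (2022).

> **Algorithm 1: `RandProbe`, round $t$**
>
> 1. Observe $x_t$ and obtain a forecast $\hat p\in\mathcal K_t$ (Section 3.2).
> 2. Let $i\in\mathcal P$ be optimal for $\hat p$. For $j\in\mathcal P\setminus\{i\}$, set $\hat\delta_j=\delta_j(\hat p)$, $w_j=w_{ij}$ and $u_j=u(\hat\delta_j,w_j)$.
> 3. If the game is hard, replace every $u_j$ by $\max_ku_k$.
> 4. Let $\nu$ be the equal mixture of an optimal design for the vectors $\sqrt{u_j}(L_j-L_i)$ and a point mass at a maximizer of $u_j\min\{1,w_j^2\}$.
> 5. Draw $j\sim\nu$. With probability $u_j$, probe $(i,j)$ with the observer that Definition 2.2 provides at $\hat p$. Otherwise play $i$.

### 3.2 Instantiating the forecaster

Online regression controls the sum of the squared prediction errors $e^2$. Our forecaster also controls the sum of $e^4/w^2$. Errors much larger than the confidence width are therefore rarer than the usual guarantee implies, and less exploration suffices to find them.

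The forecaster simulates gamblers who bet against its predictions, and it predicts so that they cannot gain in aggregate. Some gamblers run ridge regression with a short list of corrections. One of them grows rich whenever large errors are frequent. Appendix A gives the construction.

**Regret analysis.** The proof bounds the regret of each round by the information gained in that round, then sums the information. Details are in Appendix C.

**Theorem 3.1.** *On every easy or hard game, and in every loss-linear environment with margin $\gamma\ge0$, `RandProbe` satisfies*
$$\mathbb E[R_T]\le C\min\left\{(mW^2D)^{\frac1{1+\kappa}}T^{\frac{\kappa}{1+\kappa}},\ \Big(\frac{r\Lambda^2W^4D^2T}{\gamma^{2\kappa-1}}\Big)^{1/3},\ \frac{W^2D^2}{\gamma^\kappa}\right\}.$$
*The strategy does not use $\gamma$. Up to powers of $\Lambda$, the bound is*
$$\min\Big\{Wr^{3/4}\sqrt{dT},\ \ r\Big(\frac{W^4d^2T}{\gamma}\Big)^{1/3},\ \ \frac{W^2r^2d^2}{\gamma}\Big\}\quad\text{on easy games},$$
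$$\min\Big\{W^{2/3}r^{1/2}d^{1/3}T^{2/3},\ \ \frac{r(W^4d^2T)^{1/3}}{\gamma},\ \ \frac{W^2r^2d^2}{\gamma^2}\Big\}\quad\text{on hard games}.$$

Since $m\le r$, the first term on a fixed game is $O(\sqrt{dT\Lambda})$ or $O((d\Lambda)^{1/3}T^{2/3})$. This improves the bounds of Heuillet et al. by factors $\sqrt{d\log T}$ and $d^{1/6}$.

The second term can be polynomially smaller than both others. On a fixed hard game with constant margin and $T=d^{5/2}$, it is $\tilde O(d^{3/2})$, while the other two are $\tilde\Theta(d^2)$.

If $T$ is unknown, restarting at powers of two preserves the first two terms and multiplies the third by $O(\log T)$.

**A polynomial-time variant.** The betting forecaster is not computationally efficient. Projected least squares retains part of the guarantee.

**Proposition 3.2.** *Use the least-squares forecaster of Appendix A, set $m=r$, and delete the second term in (1). Then Theorem 3.1 holds with $m=r$ and without its second term.*

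Each round of this variant solves one convex quadratic program, one optimal design and one linear program.

## 4 Lower bounds

Our lower bounds hold in the linear setting of Heuillet et al. The environment presents many contexts at which the default action appears optimal. A few of them are secretly correlated with the unknown parameter, so that another action is better. A coupling makes these contexts indistinguishable from the others given the agent's data. Lattimore (2023) showed earlier that adaptive covariates can inflate estimation errors by a factor $\sqrt d$.

Define
$$\underline R=\frac1{\log d}\min\left\{(W^2r^{3/2}d)^{\frac1{1+\kappa}}T^{\frac\kappa{1+\kappa}},\ \ r\Big(\frac{W^4d^2T}{\gamma^{2\kappa-1}}\Big)^{1/3},\ \ \frac{W^2rd^2}{\gamma^\kappa}\right\}.$$

**Theorem 4.1.**

*(a) For all integers $r\ge1$, reals $W\ge1$ and $\kappa\in\{1,2\}$, there is a game of class $\kappa$ with at most $2r+2$ actions, rank $r$ and observer norm at most $W$ for which the following holds. Suppose that*
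$$d\ge C\sqrt r,\qquad T\ge C(d^2+W^2r^{9/2}d),\qquad 0\le\gamma\le c/r.$$
*Then every strategy has $\mathbb E[R_T]\ge c\underline R$ in some linear environment with margin $\gamma$ and $E=2\sqrt d$.*

*(b) With game-dependent $c$ and $C$, the same conclusion holds on every hard game. It also holds on every easy game in which some neighbor pair $(i,j)$ has no observer supported on $\{a:L_a=L_i\}$.*

The proof is in Appendix D. Part (a) shows that every exponent in the first two terms of Theorem 3.1 is optimal. Part (b) determines the minimax regret as a function of $(d,T,\gamma)$, up to logarithms, on each game it covers. These include the Apple Tasting and Label Efficient games.

## 5 Conclusion

We determined, up to logarithms, how the worst-case regret of linear contextual PM depends on the rank, the observer norm, the dimension and the horizon. One strategy attains this rate under a weaker model and adapts to the margin.

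Three questions remain. The polylogarithmic terms of our upper and lower bounds differ by a factor $r$. The lower bounds use adaptive contexts and $d\gtrsim\sqrt r$, so better rates may hold otherwise. Finally, we do not know whether the full bound of Theorem 3.1 is attainable in polynomial time.

## A Implementation details for the forecasters

Ties are broken by fixed rules. After a probe $(f,Y)$ in round $t$, the *ridge update* of a vector $\vartheta$ is
$$\vartheta\leftarrow\vartheta+W^{-2}G_{t+1}^{-1}f\,(Y-f^\top\vartheta).\tag{2}$$

### A.1 The betting forecaster

Predicting against gamblers is defensive forecasting (Vovk et al., 2005). We implement it with Hart's minimax argument (see Foster and Vohra, 1998). Indexing experts by their correction times is due to Ben-David et al. (2009).

**Gamblers.** Each gambler holds a vector $\vartheta\in\mathbb R^{rd}$. After seeing $x_t$, it announces the compact convex set
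$$F_t=\{p\in\Delta_M:|(L_j-L_i)p-f_{ij}^\top\vartheta|\le\varepsilon_{ij}\text{ for all }i,j\in\mathcal P\}.$$
There are two kinds.

- A *static* gambler has $\varepsilon_{ij}=1/T$ and a fixed $\vartheta$ whose $r$ blocks lie in a $1/(rTE)$-net of the unit ball of $\mathbb R^d$. There are at most $(1+2rTE)^{rd}\le\exp(D)$ such gamblers. They share an initial capital of $1/2$ equally.
- A *tracking* gambler has a scale $z\in\mathcal Z=\{1,2,4,\dots\}\cap[1,\beta]$ and a finite list of triples $(t,i,j)$ with $i\ne j$. It starts at $\vartheta=0$ and uses $\varepsilon_{ij}=zw_{ij}$. Before announcing $F_t$, it adds $zG_t^{-1}f_{ij}/w_{ij}$ to $\vartheta$ for each listed triple $(t,i,j)$. After each probe it applies (2). If its list has length $n$, its initial capital is $(4|\mathcal Z|)^{-1}(2N^2T)^{-n}$.

The total initial capital is at most $1$.

**Bets.** A forecast $\hat p$ determines $i$ and the probe probabilities $q_j=\nu_ju_j$ in Algorithm 1. Define
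$$\langle\zeta,\zeta'\rangle_q=\sum_jq_j\,\big((L_j-L_i)\zeta\big)\big((L_j-L_i)\zeta'\big).$$
A gambler with $F_t\ne\emptyset$ picks $p^F\in F_t$ minimizing $\|p^F-\hat p\|_q$. If $(i,j)$ is probed, its capital is multiplied by
$$1+\frac{(L_j-L_i)(p^F-\hat p)\,(Y-\hat\delta_j)}{8W^2}\in\Big[\frac12,\frac32\Big].\tag{3}$$
In all other cases its capital is unchanged.

**Forecast.** Let $\Gamma(\hat p,p)$ be the expected relative change of the total capital if the outcome distribution is $p$. It is the capital-weighted average of $\langle p^F-\hat p,p-\hat p\rangle_q/(8W^2)$, where gamblers with empty sets contribute zero. Hence it is affine in $p$, and $|\Gamma(\hat p,p)|\le\|p-\hat p\|_1$.

Take a finite $1/T$-net of $\mathcal K_t$ in $\ell_1$. For each $p\in\mathcal K_t$, some net point $\hat p$ has $\Gamma(\hat p,p)\le1/T$. By the minimax theorem, some distribution on the net satisfies
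$$\mathbb E_{\hat p}\,\Gamma(\hat p,p)\le1/T\qquad\text{for all }p\in\mathcal K_t.\tag{4}$$
The forecast is drawn from this distribution.

### A.2 The least-squares forecaster

Keep one vector $\vartheta$, initially $0$. In round $t$, project it in the $G_t$-norm onto
$$\{\vartheta:\text{some }p\in\mathcal K_t\text{ has }(L_j-L_i)p=f_{ij}^\top\vartheta\text{ for all }i,j\in\mathcal P\}.$$
This polyhedron is nonempty because $x_t\neq0$. Output a corresponding $p$ as the forecast, and apply (2) after each probe.

## B Partial monitoring games

### B.1 The observer norm

The following facts are standard (Bartók et al., 2012; Lattimore and Szepesvári, 2020).

**Lemma B.1.** *If $a\in N^+_{ij}$, then $L_a$ is a convex combination of $L_i$ and $L_j$. Moreover, $W$ is finite in every easy or hard game.*

*Proof.* Both $L_a-L_i$ and $L_j-L_i\ne0$ vanish on the linear span of $\mathcal C_i\cap\mathcal C_j$, which has dimension $M-1$. Hence $L_a-L_i=\alpha(L_j-L_i)$. Evaluating at interior points of $\mathcal C_i$ and $\mathcal C_j$ gives $\alpha\in[0,1]$.

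Let $p$ be interior to a cell, and let $j\in\mathcal P$. The segment to $p$ from a generic point of $\mathcal C_j$ avoids all intersections of cells of dimension at most $M-3$. It therefore follows a path of neighbors. At each crossing, the loss of the old action minus that of the new one is affine along the segment, nonpositive before the crossing, and zero at it. This difference is thus nonnegative at $p$, so the gaps at $p$ do not increase along the path.

Joining two such paths connects any $i,j\in\mathcal P$ through actions with gap at most $\max\{\delta_i(p),\delta_j(p)\}$. There are finitely many simple paths, so this extends to every $p$ by continuity.

Now add the observers of the neighbor pairs along the path. The norm of the sum is at most $N$ times the largest of their norms. In an easy game with $p\in\mathcal C_i$, the first claim shows that the sum has the required support. ∎

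### B.2 Families used in the lower bounds

**Definition B.2 (Test family).** A *test family* with parameters $(r,\tau,c_1,\mu_0)$, where $c_1\le1$, consists of:

- an affine map $p(\mu)=p^0+\sum_a\mu_av_a$ from $[-\mu_0,\mu_0]^r$ to $\Delta_M$;
- a partition $\mathcal B_0,\dots,\mathcal B_r$ of the actions.

Call an action *informative* if its feedback law depends on $\mu$. We require the following for all $0<\gamma\le\mu_0$ and $1\le a\le r$.

1. No action of $\mathcal B_0$ is informative. The feedback law of an action in $\mathcal B_a$ depends only on $\mu_a$. The KL divergence between its laws at $\mu_a$ and $\mu_a'$ is at most $(\mu_a-\mu_a')^2/\tau^2$.
2. If $\mu_a\ge\gamma$, every action of $\mathcal B_a$ has gap at least $c_1\gamma$, and every informative one has gap at least $c_1\gamma^{2-\kappa}$.
3. If all coordinates are at least $\gamma$, then $p(\mu)$ has margin $\gamma$.
4. If $\mu_a\le-\gamma$ and all other coordinates are at least $\gamma$, then $p(\mu)$ has margin $\gamma$ and every action outside $\mathcal B_a$ has gap at least $\gamma$.

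**Lemma B.3.** *For all $r,W,\kappa$, some game of class $\kappa$ with at most $2r+2$ actions, rank $r$ and observer norm at most $W$ has a test family with parameters $(r,\,W/31,\,1/2,\,1/(8r))$.*

*Proof.* Let $h=\lfloor W\rfloor$. Outcomes are pairs $(\zeta,\epsilon)\in\{-h,\dots,h\}\times\{\pm1\}^r$, and we put $\epsilon_0=0$. Action $a\in\{0,\dots,r\}$ has loss $1/2+\epsilon_a/4$.

For $\kappa=1$, action $a$ shows $\zeta+\epsilon_a$. For $\kappa=2$, it shows a constant symbol, and an additional action $a'$ with loss $1$ shows $\zeta+\epsilon_a$.

Each difference $L_j-L_i$ is a quarter of the difference of two signals. This gives an observer of norm at most $(h+1)/2\le W$. For $\kappa=1$ it is supported on $\{i,j\}$, so the game is easy. For $\kappa=2$ no action $a'$ is ever optimal, so the game is hard.

Let $P(\zeta)\propto(h+1-|\zeta|)_+^2$, and set
$$p(\mu)(\zeta,\epsilon)=P(\zeta)\,2^{-r}\Big(1+4\sum_a\mu_a\epsilon_a\Big).$$
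Then $(L_a-L_0)p(\mu)=\mu_a$. With $\mathcal B_a=\{a\}$ or $\{a,a'\}$, properties 2–4 follow.

The signal $\zeta+\epsilon_a$ equals $y$ with probability
$$\tfrac12\big(P(y-1)+P(y+1)\big)+2\mu_a\big(P(y-1)-P(y+1)\big).$$
This is at least $\frac14(P(y-1)+P(y+1))$. Bounding KL by $\chi^2$ gives
$$\mathrm{KL}\le32(\mu_a-\mu_a')^2\sum_y\Big(\sqrt{P(y-1)}-\sqrt{P(y+1)}\Big)^2.$$
The normalizer of $P$ is at least $(h+1)^3/3$. The sum is therefore at most $12(2h+3)/(h+1)^3\le30/W^2$. Since $960\le31^2$, property 1 holds. ∎

**Lemma B.4.** *Every game in Theorem 4.1(b) has a test family with one coordinate.*

*Proof.* Choose a neighbor pair $(i,j)$ with no observer supported on $V$, where $V=\{a:L_a=L_i\}$ if $\kappa=1$ and $V=N^+_{ij}$ if $\kappa=2$. By linear algebra, there is a vector $v$ with $S_av=0$ for $a\in V$ and $(L_j-L_i)v=1$. Its entries sum to zero because $S_iv=0$.

Take $p^0$ in the relative interior of $\mathcal C_i\cap\mathcal C_j$. Its entries are positive. Otherwise $\mathcal C_i\cap\mathcal C_j$ would lie in a facet of $\Delta_M$, and $L_j-L_i$ could not change sign on $\Delta_M$. Actions outside $N^+_{ij}$ have positive gap at $p^0$, because a nonnegative affine function that vanishes at a relative interior point vanishes on the whole set.

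For small $\mu_0$ and $|\mu|\le\mu_0$, these entries and gaps remain at least $\mu_0$ at $p(\mu)=p^0+\mu v$. Let $\mathcal B_0=\{a:L_a=L_i\}$, and let $\mathcal B_1$ be its complement. Property 1 follows from $\mathrm{KL}\le\chi^2$. Properties 2–4 follow from Lemma B.1 and the fact that no action in $V$ is informative. ∎

## C Regret analysis of `RandProbe`

### C.1 Regret decomposition

We show that $\mathbb E[R_T]\le CW^2D\lambda(\gamma)$, which is Theorem 3.1. First,
$$\lambda(g)\ge\min\{\lambda(0),\,m/g^\kappa\}.\tag{5}$$
For the third term of (1), this follows from $4\beta^2\ge m$. Since $r\Lambda^2\ge m^2$, the second term is at least $\lambda(0)^{2/3}(m/g)^{1/3}$ if $\kappa=1$, and at least $\lambda(0)^{1/2}(m/g^2)^{1/2}$ if $\kappa=2$.

If $sm>1$, then (5) gives $W^2D\lambda(\gamma)\ge T$, and there is nothing to prove. Assume $sm\le1$. Then $D\le T$, and on $[0,1]$ we have $\lambda\ge1$ and $\phi\le1$.

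Since $\|f_{ij}\|_2^2\le rE^2$, we have $\log\det G_{T+1}\le D$. Writing $w$ for the width of a probe, the matrix determinant lemma gives
$$\sum_{\text{probes}}W^{-2}\|f\|^2_{G_{t+1}^{-1}}=\sum_{\text{probes}}\frac{w^2}{W^2+w^2}\le\log\det G_{T+1}\le D.\tag{6}$$

We use the self-normalized bound of Abbasi-Yadkori et al. (2011, Theorem 2). For ridge regression with unit regularization, predictable covariates and conditionally 1-subgaussian noise, it states that with probability at least $1-1/T$,
$$\|\hat\vartheta_t-\vartheta^\star\|_{G_t}\le\sqrt{\log\det G_t+2\log T}+\|\vartheta^\star\|_2\qquad\text{for all }t.$$
Apply it to the data $(f/W,Y/W)$. The right side is at most $\beta$.

Let $\mathcal E_t$ be the event that $\|\hat\vartheta_{t'}-\vartheta^\star\|_{G_{t'}}\le\beta$ for all $t'\le t$. Then $\mathbb P(\mathcal E_T)\ge1-1/T$. Let $\mathcal H_t$ be generated by the past, $x_t$ and $p_t$, so that $\mathcal E_t\in\mathcal H_t$.

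With the notation of Algorithm 1, define the errors and the information of round $t$ by
$$e_j=\min\{1,|(L_j-L_i)(p_t-\hat p)|\},\qquad\iota_t=\max_ju_j\,\psi(e_j,w_j),$$
where
$$\psi(e,w)=\min\{1,w^2\}+\frac{e^2}{r}+\frac{e^4}{r\Lambda^2w^2}.$$
On $\mathcal E_t$, both $p_t$ and $\hat p$ lie in $\mathcal K_t$, so $e_j\le2\beta w_j$.

**Lemma C.1.** $\mathbb E\sum_t\mathbb 1_{\mathcal E_t}\iota_t\le CW^2D$.

**Lemma C.2.** *On $\mathcal E_t$, we have $\mathbb E[\delta_{I_t}(p_t)\mid\mathcal H_t,\hat p]\le4\lambda(\gamma/4)(s+\iota_t)$.*

Since $\lambda(\gamma/4)\le16\lambda(\gamma)$, these lemmas give
$$\mathbb E[R_T]\le1+64\lambda(\gamma)(sT+CW^2D)\le C'W^2D\lambda(\gamma).$$
It remains to prove them.

### C.2 Bounding the information: proof of Lemma C.1

**Widths.** The point mass in $\nu$ gives
$$\max_ju_j\min\{1,w_j^2\}\le2\sum_jq_j\min\{1,w_j^2\}.$$
Also $\min\{1,w^2\}\le2W^2w^2/(W^2+w^2)$. By (6), the first term of $\psi$ contributes at most $4W^2D$.

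**Correct gamblers.** For the analysis, freeze all capitals once $\mathcal E_t$ fails. By (4), the expected final total capital is at most $(1+1/T)^T$. Its expected logarithm is therefore at most $1$.

Consider a gambler with initial capital $c_0$, possibly selected in hindsight. Call it *correct* if, for every $t$, the vector $\vartheta$ defining $F_t$ is $\mathcal H_t$-measurable and $|f_{ij}^\top(\vartheta-\vartheta^\star)|\le\varepsilon_{ij}$ for all pairs.

For a correct gambler $p_t\in F_t$, so the projection property gives
$$\langle p^F-\hat p,p_t-\hat p\rangle_q\ge\|p^F-\hat p\|_q^2.$$
Use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, together with $|Y-\hat\delta_j|\le2W$. Given $\mathcal H_t$ and $\hat p$, the expected increase of the gambler's log-capital under (3) is then at least $\|p^F-\hat p\|_q^2/(16W^2)$.

The optimal design gives
$$u_j\big((L_j-L_i)\zeta\big)^2\le2r\|\zeta\|_q^2\qquad\text{for all }j\text{ and }\zeta.\tag{7}$$
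Moreover $|(L_j-L_i)(p^F-\hat p)|\ge e_j-2\varepsilon_{ij}$. The gambler's final capital is at most the total capital. Taking logarithms and expectations yields
$$\mathbb E\sum_t\mathbb 1_{\mathcal E_t}\max_ju_j(e_j-2\varepsilon_{ij})_+^2\le32rW^2\big(1+\mathbb E\log(1/c_0)\big).\tag{8}$$

**Second moment.** A static gambler whose blocks are nearest to those of $\vartheta^\star$ is correct. Thus (8) gives
$$\mathbb E\sum_t\mathbb 1_{\mathcal E_t}\max_ju_je_j^2\le CrW^2D.\tag{9}$$

**Fourth moment.** Fix $z\in\mathcal Z$ and build a list online. In round $t$, as long as some ordered pair has $f_{ij}^\top(\vartheta^\star-\vartheta)>zw_{ij}$, append $(t,i,j)$ and apply the correction. Each correction changes the potential $\|\vartheta-\vartheta^\star\|_{G_t}^2$ by
$$z^2-2z\,f_{ij}^\top(\vartheta^\star-\vartheta)/w_{ij}\le-z^2.$$
The procedure therefore stops in each round, and the gambler with the resulting list is correct.

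The update (2) from $\vartheta$ to $\vartheta'$ satisfies
$$G_{t+1}(\vartheta'-\vartheta^\star)=G_t(\vartheta-\vartheta^\star)+W^{-2}f\,(Y-f^\top\vartheta^\star).$$
The last factor is conditionally centered with variance at most $W^2$, and $G_{t+1}\succeq G_t$. So the update raises the expected potential by at most $W^{-2}\|f\|^2_{G_{t+1}^{-1}}$.

The initial potential is at most $r$. By (6), the length $n$ of the list satisfies
$$\mathbb E n\le(r+D)/z^2\le2D/z^2.$$
Since $|\mathcal Z|\le C\Lambda$ and $z^2\le9D$, we get $1+\mathbb E\log(1/c_0)\le CD\Lambda/z^2$. Hence (8) gives
$$\mathbb E\sum_t\mathbb 1_{\mathcal E_t}\max_ju_j\,z^2(e_j-2zw_j)_+^2\le CrW^2D\Lambda.\tag{10}$$

If $e_j<4w_j$, then $e_j^4/w_j^2\le16e_j^2$. Otherwise, on $\mathcal E_t$, some $z\in\mathcal Z$ satisfies $4zw_j\le e_j<8zw_j$, and then
$$e_j^4/w_j^2\le256z^2(e_j-2zw_j)_+^2.$$
Summing (10) over $\mathcal Z$ and using (9), we obtain
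$$\mathbb E\sum_t\mathbb 1_{\mathcal E_t}\max_ju_je_j^4/w_j^2\le CrW^2D\Lambda^2.$$
Each of the three terms of $\psi$ thus contributes at most $CW^2D$. ∎

### C.3 Properties of the randomized test

**Lemma C.3.** *Let $g,\rho\in[0,1]$, $w>0$ and $u=u(g,w)$.*

1. $u\,g^{2-\kappa}\le\lambda(g)\big(s+u\min\{1,w^2\}\big)$.
2. $\psi(\rho,w)\ge\rho^2/m$.
3. *If $g\le\rho\le2\beta w$, then $\rho\le\lambda(\rho)\big(s+u\,\psi(\rho,w)\big)$.*

*Proof.* (1) If $\phi(g)\le w^2$, then $\phi(g)\le\min\{1,w^2\}$. Otherwise $w<1$ and $u(\phi(g)-w^2)\le s$. In both cases $u\phi(g)\le s+u\min\{1,w^2\}$. Multiply by $\lambda(g)$.

(2) We have $\psi\ge\rho^2/r$. If $w\le1$, the AM–GM inequality gives $\psi\ge\rho^2/(\sqrt r\Lambda)$. If $w>1$, then $\psi\ge1$.

(3) Since $u(g,w)$ is nonincreasing in $g$, we may take $g=\rho$. Write $\lambda=\lambda(\rho)$ and $\phi=\phi(\rho)$. The claim is immediate if $\rho\le\lambda s$. If $\phi\le w^2$, then $u=1$ and $\lambda\psi\ge\lambda\phi\ge\rho$.

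In the remaining case, $\rho>\lambda s$ and $w^2<\phi$. Then $\phi>s$ and $u\ge s/\phi$, so
$$\lambda u\psi\ge\max\Big\{\frac{\lambda^2s\rho^\kappa}{r},\ \frac{\lambda^3s\rho^{2\kappa}}{r\Lambda^2}\Big\}.\tag{11}$$
Consider which term attains the minimum in (1).

- The third cannot, because it would give $\phi=\rho^2/(4\beta^2)\le w^2$.
- If the second does, the second entry in (11) equals $\rho$.
- If the first does, put $\epsilon=\lambda s<\rho$, so that $\epsilon^{1+\kappa}=sm$. When $m=r$, the first entry in (11) equals $\rho(\rho/\epsilon)^{\kappa-1}\ge\rho$. When $m=\sqrt r\Lambda$, the second entry equals $\rho(\rho/\epsilon)^{2\kappa-1}\ge\rho$. ∎

### C.4 Bounding one round: proof of Lemma C.2

Write $\delta_a=\delta_a(p_t)$ and $\hat\delta_a=\delta_a(\hat p)$. Set
$$B=\lambda(\gamma/4)(s+\iota_t),\qquad\rho=\max\{e_j:\hat\delta_j\le e_j\},$$
with $\rho=0$ if no $j$ qualifies.

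If $\delta_i>0$ and $j\in\mathcal P$ is optimal for $p_t$, then $e_j=\min\{1,\delta_i+\hat\delta_j\}\ge\max\{\delta_i,\hat\delta_j\}$. Hence $\delta_i\le\rho$ in all cases. For every $j\in\mathcal P\setminus\{i\}$, we have $\delta_j\le\delta_i+\hat\delta_j+e_j$ and $e_j\le\hat\delta_j+\rho$. Taking convex combinations gives
$$\delta_a\le2\hat\delta_a+2\rho\qquad\text{for all }a\in\mathcal A.\tag{12}$$

We record three consequences.

- **(i)** If $\rho<\gamma/4$, the margin and (12) imply $\delta_i=0$ and $\hat\delta_j>\gamma/4$ for all $j\ne i$.
- **(ii)** If $\rho\ge\gamma/4$, then $\rho\le B$. This is trivial for $\rho=0$. Otherwise apply Lemma C.3(3) at an index attaining $\rho$.
- **(iii)** If $\hat\delta_j\ge\gamma/4$, then $u(\hat\delta_j,w_j)\hat\delta_j^{2-\kappa}\le B$ by Lemma C.3(1).

**Easy games.** By Definition 2.2 and (12), probing $(i,j)$ costs at most $2\hat\delta_j+2\rho$.

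If $\rho<\gamma/4$, then (i) and (iii) bound the expected regret by $4\sum_j\nu_ju_j\hat\delta_j\le4B$.

If $\rho\ge\gamma/4$, then every $j$ has $u_j\hat\delta_j\le B$. This follows from (iii) when $\hat\delta_j\ge\gamma/4$, and from $\hat\delta_j<\rho\le B$ otherwise. The expected regret is at most $2\rho+2B\le4B$.

**Hard games.** All the $u_j$ equal $u=u(\hat\delta_k,w_k)$ for some $k$, and the expected regret is at most $\delta_i+u$. By (i) and (ii), $\delta_i\le B$.

If $\hat\delta_k\ge\gamma/4$, then $u\le B$ by (iii). Otherwise $\rho\ge\gamma/4>0$ by (i). Lemma C.3(1) gives $u\le\lambda(0)(s+\iota_t)$, and Lemma C.3(2) gives $u\le m(\gamma/4)^{-2}\iota_t$. By (5), again $u\le B$. ∎

### C.5 Proof of Proposition 3.2

Delete the last term of $\psi$. With $m=r$ and no second term in (1), the proofs of (5) and of Lemmas C.2 and C.3 never use it. It therefore suffices to prove (9) for the least-squares forecaster.

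On $\mathcal E_t$, the set onto which we project contains $\vartheta^\star$. The projection thus does not increase $\|\vartheta-\vartheta^\star\|^2_{G_t}$.

After the projection, $|Y-f^\top\vartheta|\le2W$. Expanding the square, the update (2) changes the expected potential by at most
$$-W^{-2}\big(f^\top(\vartheta-\vartheta^\star)\big)^2+4W^{-2}\|f\|^2_{G_{t+1}^{-1}}.$$
Summing and using (6) gives $\mathbb E\sum_t\mathbb 1_{\mathcal E_t}\|p_t-\hat p\|_q^2\le W^2(r+4D)$. Now (7) yields (9). ∎

## D Analysis of the lower bounds

Fix a test family with parameters $(r,\tau,c_1,\mu_0)$ and a margin $0<\gamma\le\mu_0/16$. We construct a random environment whose law does not depend on the strategy. We may therefore assume that the agent is deterministic.

We use the inequality of Marton (1986): any distribution $\Pi$ on $\{\pm1\}^k$ can be coupled with the uniform distribution $U$ so that the expected Hamming distance is at most $\sqrt{k\,\mathrm{KL}(\Pi\|U)/2}$.

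### D.1 One stage

Let $k\ge1024\sqrt r$ and $n\ge1$ be integers. A *stage* consists of $k^2$ blocks of $n$ rounds.

Independently for each $a\in\{1,\dots,r\}$, draw a uniform vector $\omega_a\in\{\pm1\}^k$ and an independent index $b_a$. The index is $0$ with probability $1/2$ and is otherwise uniform on the blocks. We call $(b_1,\dots,b_r)$ the *schedule*. Block $b$ is *planted with $a$* if $a$ is the only index with $b_a=b$.

In each block the agent is shown one vector $\xi$, and outcomes follow $p(\mu)$ with
$$\mu_a=\gamma\big(3-8\langle\xi,\omega_a\rangle/k\big)\in[-5\gamma,11\gamma].$$
In a block that is not planted, $\xi$ is uniform on $\{\pm1\}^k$. In a block planted with $a$, it is chosen as follows.

1. Let $\Pi_a$ be the distribution on $\{\pm1\}^k$ proportional to the likelihood of the earlier feedback from $\mathcal B_a$ in this stage.
2. Couple $\Pi_a$ with $U$ as in Marton's inequality. Draw $\xi$ from the conditional law of the second component, given that the first equals $\omega_a$.
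3. The plant *succeeds* if $\langle\xi,\omega_a\rangle\ge k/2$, in which case $\mu_a\le-\gamma$. If it fails, replace $\xi$ by $0$.

Call this the *ideal* process. Given the schedule, the likelihood of the agent's transcript is a product of factors, each involving at most one $\omega_a$. This has three consequences.

- The vectors $\omega_a$ are independent given the transcript.
- Before its planted block, $\omega_a$ has posterior $\Pi_a$.
- Each $\xi$, before replacement, is uniform. It is independent of the transcript and of all the $\omega_a$ not planted in that block, jointly.

The *actual* process differs in one way. If an index $a$ that is not planted in the current block has $\langle\xi,\omega_a\rangle>k/4$, it shows $\xi=0$ in this block and for the rest of the stage. By properties 3 and 4, the actual process has margin $\gamma$. By Hoeffding's inequality, for every schedule the two processes differ with probability at most
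$$rk^2\exp(-k/32)\le k^4\exp(-k/32)\le1/16.\tag{13}$$

**Lemma D.1.** *The expected regret of a stage is at least*
$$c\,c_1\,r\min\Big\{\frac{\tau^2k^2}{\gamma^\kappa\log k},\ \gamma n\Big\}.$$

*Proof.* Let $R^a$ be the regret of the rounds that either use an action of $\mathcal B_a$ or lie in a block planted with $a$. Each round is counted for at most two indices, so it suffices to bound each $\mathbb E R^a$ from below.

Fix $a$ and condition on the other entries of the schedule. Call a block *free* if none of those entries equals it. At least $15k^2/16$ blocks are free. Let $P_b$ be the ideal law given $b_a=b$. For a free block $b$, the laws $P_b$ and $P_0$ agree before that block.

Set $\eta=10^{-7}$ and $Q=\eta\tau^2k^2/(\gamma^2\log k)$. Stop the transcript just before the agent would exceed either $Q$ informative plays in $\mathcal B_a$ or $n/2$ plays in $\mathcal B_a$. Let $A_b$ be the event that it has not stopped by the end of block $b$.

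**Case 1: $P_0(A_{k^2})\le3/4$.** By (13) and property 2, given $b_a=0$ we have
$$R^a\ge c_1\min\{\gamma^{2-\kappa}Q,\ \gamma n/2\}$$
with probability at least $3/16$. Since $\mathbb P(b_a=0)=1/2$, this proves the claim.

**Case 2: $P_0(A_{k^2})>3/4$.** We show that a plant usually succeeds and goes unnoticed.

*The plant succeeds.* Under $P_0$, the inner product $\langle\xi_b,\omega_a\rangle$ in block $b$, before replacement, is a sum of $k$ independent signs. Hence $\mathbb E\exp(\langle\xi_b,\omega_a\rangle^2/(4k))\le\sqrt2$, and
$$\mathbb E\max_b\langle\xi_b,\omega_a\rangle^2\le4k\log(\sqrt2k^2)\le10k\log k.$$
Only informative plays in $\mathcal B_a$ carry information about $\omega_a$. Compare their feedback laws with those at $\mu_a=3\gamma$. By the chain rule and property 1, the mutual information between $\omega_a$ and the stopped transcript is at most
$$\frac{64\gamma^2Q}{\tau^2k^2}\cdot10k\log k=640\eta k.$$

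Let $b$ be free. By Marton's and Jensen's inequalities, the Hamming distance between $\xi_b$ and $\omega_a$, restricted to $A_{b-1}$, has $P_b$-expectation at most $k\sqrt{320\eta}$. Failure requires a distance above $k/4$, so
$$P_b(A_{b-1}\text{ and failure})\le4\sqrt{320\eta}\le1/16.\tag{14}$$

*The plant goes unnoticed.* Let $P_b'$ be $P_b$ without the replacement step in block $b$. The earlier transcript, $\xi_b$ and $(\omega_{a'})_{a'\ne a}$ have the same joint law under $P_0$ and $P'_b$. Given these variables, both laws of the stopped transcript of block $b$ are mixtures over $\mu_a\in[-5\gamma,11\gamma]$.

Let $Q_b$ count the informative plays in $\mathcal B_a$ during block $b$ before stopping. Let $\mathrm{TV}_b$ be the total variation distance between the laws, under $P_0$ and $P_b'$, of the stopped transcript through block $b$. The chain rule, joint convexity of KL and Pinsker's inequality give
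$$\mathrm{TV}_b^2\le\frac{(16\gamma)^2}{2\tau^2}\,\mathbb E_0Q_b.$$
Since $\sum_bQ_b\le Q$, the Cauchy–Schwarz inequality yields
$$k^{-2}\sum_{b\text{ free}}\mathrm{TV}_b\le\sqrt{128\eta}\le1/16.$$

The laws $P_b$ and $P_b'$ agree when the plant succeeds. Given $b_a=b$, consider the event that the plant succeeds, $A_b$ holds, and the actual and ideal processes agree. By (13) and (14), it has probability at least $5/8-\mathrm{TV}_b$. Averaging over a uniform block, this probability is at least
$$\frac{15}{16}\cdot\frac58-\frac1{16}>\frac12.$$
On this event, at least $n/2$ rounds of the planted block use actions outside $\mathcal B_a$. Property 4 gives $R^a\ge\gamma n/2$. Since $\mathbb P(b_a\neq0)=1/2$, we get $\mathbb ER^a\ge\gamma n/8$. ∎

### D.2 Proof of Theorem 4.1

**Linear embedding.** Suppose that $k\le d-1$ and $T\ge d^2$. Run $\lfloor(d-1)/k\rfloor\ge d/(4k)$ independent stages, with $n=\lfloor T/(dk)\rfloor\ge T/(2dk)$. Use $\xi=0$ in any remaining rounds.

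The first coordinate of every context is $2$. Each stage owns $k$ further coordinates, which equal $\sqrt{d/k}\,\xi$ during that stage and zero otherwise. Thus $\|x_t\|_2^2\le4+d\le4d$.

The first column of $\theta$ is $p(3\gamma\mathbf 1)/2$. The columns owned by a stage form the matrix
$$-\frac{8\gamma}{\sqrt{dk}}\sum_av_a\omega_a^\top.$$
Then $p_t=\theta x_t$.

Since $p(\cdot)$ maps the whole cube into $\Delta_M$, we have $\mu_0\sum_a|(L_j-L_i)v_a|\le1$. Hence
$$\|(L_j-L_i)\theta\|_2\le1/2+8\gamma/\mu_0\le1.$$

**Choice of parameters.** Put $X=T\gamma^{1+\kappa}/(\tau^2d)$. Applying Lemma D.1 conditionally on the earlier stages gives
$$\mathbb E[R_T]\ge c\,c_1\frac{\tau^2rd}{\gamma^\kappa}\min\Big\{\frac{k}{\log k},\ \frac{X}{k^2}\Big\}.$$
Let $\gamma_*=(\tau^2r^{3/2}d/T)^{1/(1+\kappa)}$. Suppose first that $\gamma\ge\gamma_*$, so that $X^{1/3}\ge\sqrt r$. Take
$$k=\max\big\{\lceil1024\sqrt r\rceil,\ \min\{\lfloor X^{1/3}\rfloor,d-1\}\big\}.$$
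For $d\ge1026\sqrt r$, we have $k\le d-1$ and $\frac12\min\{X^{1/3},d\}\le k\le1025X^{1/3}$. Therefore
$$\mathbb E[R_T]\ge\frac{c\,c_1}{\log d}\min\Big\{r\Big(\frac{\tau^4d^2T}{\gamma^{2\kappa-1}}\Big)^{1/3},\ \frac{\tau^2rd^2}{\gamma^\kappa}\Big\}.$$

If $0\le\gamma<\gamma_*$, use the construction with margin $\gamma_*$, which also has margin $\gamma$. Then $X^{1/3}=\sqrt r$, and the bound becomes
$$\frac{c\,c_1}{\log d}\,(\tau^2r^{3/2}d)^{\frac1{1+\kappa}}T^{\frac\kappa{1+\kappa}}.$$

For part (a), use the family of Lemma B.3. For part (b), use the one-coordinate family of Lemma B.4, and absorb the rank and observer norm of the game into the constants. In both cases, the hypotheses of the theorem ensure $\max\{\gamma,\gamma_*\}\le\mu_0/16$.

The bound holds on average over $\theta$, so it holds for some fixed $\theta$. ∎
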